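# HOW MANY TOKENS DOES A WATERMARK NEED? EXACT COUNTS AND THE ROLE OF MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distortion-free watermarking of i.i.d. tokens with entropy $h$ is known to take $\Theta(h^{-1}\log(1/h))$ tokens when all other parameters are fixed. The known bounds disagree in the vocabulary size $k$ and in the error levels $\alpha,\beta$, and a matching lower bound for dependent tokens was left open. We close these gaps for all $h\le\frac12\ln k$. For autoregressive models with $W$ states and average conditional entropy at least $h$ along each output, the optimal model-agnostic length is
$$\Theta\left(\frac{\ln\frac1\alpha+\ln\frac kh\cdot\left(\ln\frac1\alpha\wedge\ln\frac1\beta\right)+\ln\left(W\wedge\ln\frac1\beta\right)}{h}\right),$$
with absolute constants. We also find the leading constant as $\alpha,\beta\to0$, uniformly in $h,k,W$. For fixed error levels and small $h$ or large $k$, we find the optimal length exactly. For independent tokens, hiding the model from the detector costs nothing to first order, even when the Type II error must be zero.

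| Setting | Previous lower bound | Previous upper bound | Ours (upper and lower) |
|---|---|---|---|
| i.i.d., known model | $A+(A\wedge B)\ln\frac1h$ | $A\ln k+(A\wedge B)\ln\frac kh$ | $A+(A\wedge B)\ln\frac kh$ |
| i.i.d., agnostic | as above | $(A+\ln B)\ln\frac1h$, up to logarithms in $k$ | $A+(A\wedge B)\ln\frac kh$ |
| $W$ states, agnostic | as above | N/A | $A+(A\wedge B)\ln\frac kh+\ln(W\wedge B)$ |

Table 1: **Summary of the rates.** Each entry is $h$ times the number of tokens, up to constants, with $A=\ln(1/\alpha)$ and $B=\ln(1/\beta)$. The previous bounds are those of the SEAL paper (Anonymous, n.d.).

## 1 INTRODUCTION

A statistical watermark lets the provider of a language model recognize its own outputs (Aaronson, 2022; Kirchenbauer et al., 2023; Christ et al., 2023). The provider draws the text $X$ together with a secret rejection region $R$, and the detector flags a text if it lies in $R$. A text chosen independently of $R$ should be flagged with probability at most $\alpha$. The provider's text should be missed with probability at most $\beta$. The watermark is *model-agnostic* if the law of $R$ does not depend on the model.

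Huang et al. (2023) and the SEAL paper (Anonymous, n.d.) showed that the length needed for i.i.d. tokens scales as $h^{-1}\log(1/h)$. As Table 1 shows, their upper and lower bounds can differ by an unbounded factor once $k$, $\alpha$ or $\beta$ varies. So the first question is:

*Q1: What is the optimal length as a function of all the parameters, constants included?*

Their model-agnostic upper bound diverges as $\beta\to0$, whereas their lower bound stays finite. This raises a second question:

*Q2: Can a detector that does not know the model achieve zero Type II error?*

Finally, real tokens are dependent, and the SEAL paper lists the non-i.i.d. lower bound as an open problem:

*Q3: How many additional tokens does dependence cost?*

We answer the three questions in turn.

1. We give an explicit formula for the optimal length whose relative error is $O((A\wedge B)^{-1/2})$, uniformly in all parameters. When $\ln(k/h)$ is large relative to the error levels, we determine the optimal length as an integer.
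2. We construct a model-agnostic watermark with zero Type II error for finite-state models. On independent tokens it matches the best model-aware watermark to first order.
3. We prove matching bounds for general autoregressive models. Dependence is free to first order if the detector knows the model. Otherwise it adds one requirement: the total entropy $nh$ must reach about $A+\ln(W\wedge B)$.

### 1.1 Related works

The closest results are Theorems C.8 and C.9 and Corollary C.11 of the SEAL paper, which develop those of Huang et al. (2023). We use their formulation, their formula for the optimal model-aware error, and their idea of coupling the text to a random region through Strassen's (1965) theorem. Their Theorem C.14 treats dependent tokens through the surprisal $-\ln\rho(X)$ of the output. We instead keep the parameter of the i.i.d. theorem, the entropy of the next-token distributions, and average it along the output as Aaronson (2022) does.

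He et al. (2026) attain the model-aware error with a fixed detector, using common randomness whose law is tuned to the model. Li et al. (2026) obtain sharp entropy-rate asymptotics for user attribution on a fixed source known to the decoder. Lattimore (2026) proves nearly matching problem-dependent bounds for token-by-token schemes; our least favorable i.i.d. source is one of his examples. Li et al. (2024) optimize detectors for given samplers, and Tsur et al. (2025) optimize token-level couplings. These works do not determine the minimax length over all schemes at a given entropy.

Several of our tools are borrowed. We use Fano's inequality, the Cramér–Chernoff method, an extremal theorem of Sakai and Iwata (2016) in the line of Harremoës and Topsøe (2001), and a binomial bound of Greenberg and Mohri (2014). The union bound in Lemma D.5 is the usual probabilistic construction of hitting sets for branching programs. Lemma D.6 is a weighted relative of the Sauer–Shelah lemma for trees, and the stopping rule in Lemma D.7 is of Calderón–Zygmund type.

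## 2 THEORETICAL RESULTS

This section states the results informally. Appendices B and C contain the definitions and formal statements, and Appendix D contains the proofs.

The answers are expressed through the solution $p$ of Fano's equation
$$p\ln\frac{k-1}{p}+(1-p)\ln\frac1{1-p}=h,\qquad 0<p<1-\frac1k. \tag{1}$$
It is the smallest probability of missing the most likely token that is compatible with entropy $h$, and it satisfies $1/p\asymp h^{-1}\ln(k/h)$.

**The number of tokens in all regimes.** Let $W\in\{1,2,\dots,\infty\}$ be the number of states that the model can carry from one position to the next. Independent tokens have $W=1$, and a context of $d$ tokens gives $W\le k^d$.

**Theorem 2.1** (Informal statement of Theorem C.1). *Let $N$ be the explicit quantity in (3). Up to a factor $1+O((A\wedge B)^{-1/2})$, the optimal length is $N$ for a known model and*
$$N\vee\frac{A+\ln(W\wedge B)}{h}$$
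*for an unknown model. The orders of these lengths are given in Table 1.*

Compared with the earlier model-agnostic bound, the factor $\ln(1/h)$ multiplies only $A\wedge B$. The term $\ln B$ disappears for independent tokens but is unavoidable for general models. The vocabulary size does matter, and it enters only through $\ln(k/h)$.

**The exact number of tokens.** For fixed error levels, no approximation is needed.

**Theorem 2.2** (Informal statement of Theorem C.3). *Fix $\alpha,\beta\in(0,0.1]$. Once $k/h$ is large enough, the optimal length equals*
$$\left\lceil\frac{\ln(\alpha+\beta)}{\ln(1-p)}\right\rceil,$$
*whether or not the tokens are i.i.d. and whether or not the model is known.*

Theorem 2.3 of the SEAL paper takes $\alpha=\beta=0.01$. In that case the optimal length is $(\ln50+o(1))\,h^{-1}\ln(k/h)$ as $h\to0$. With $k=32000$, the exact formula holds for every $h\le2.5$, and at $h=0.1$ it gives 643 tokens.

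**Zero Type II error.** Consider all models whose outputs have probability at most $\kappa$. The SEAL paper finds a minimax Type II error of about $(1-\alpha)^{1/\kappa}$ for this class. This floor is caused only by models with large memory.

**Theorem 2.3** (Informal statement of Theorem C.4). *For $W$-state models and $\kappa\ge k^{-n/2}$, zero Type II error is achievable model-agnostically if and only if $W\lesssim\alpha/\kappa$, up to a factor polynomial in $k$, $n$ and $\ln(W/\alpha)$.*

## 3 FROM LIMITS TO A SCHEME

**Rejection region.** We first put each text into $R$ independently with probability $3\alpha/4$. If the result misses some large set recognized by a $W$-state program, we replace it by the whole space. There are few such sets, so this event is rare and can be charged to the Type I error. When $W\ge B$, this step is unnecessary.

**Coupling.** By Strassen's theorem, it suffices to compare the model's mass on each set $U$ with the probability that $R$ meets $U$. Small sets have little mass, because of the entropy assumption. A large set is met with probability very close to one, so it can cause trouble only if it contains nearly all the mass. It then contains a large set recognized by a $W$-state program, and $R$ meets it with certainty.

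**Optimality.** Given any region, we can make a product source avoid it by rerouting about an $\alpha$ fraction of its outputs, up to factors of $k$. Only the rerouted outputs need memory. There are few ways to reroute, so a single model avoids the random region with probability that we can bound from below.

## 4 DISCUSSIONS

Two obstacles determine the length of a watermark. A source with one dominant token may accumulate little surprisal for a long time. A source with memory may avoid a rejection region that was chosen without knowledge of it. Our bounds show that, to first order, there are no others.

**Limitations.** The results are minimax over classes of models and assume $h\le\frac12\ln k$. This range includes the range $h<1/4$ treated in the earlier proofs. In some intermediate regimes, such as fixed $\beta$ with $A\asymp\ln(k/h)$, we determine the length only up to an absolute constant. Like the earlier minimax schemes, ours couple whole sequences, and we make no claim of computational efficiency or robustness to edits.

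## REFERENCES

S. Aaronson. Watermarking GPT outputs. Talk slides, 2022.

Anonymous. Watermarking using semantic-aware speculative sampling: From theory to practice. Manuscript, n.d. (The SEAL paper.)

M. Christ, S. Gunn, and O. Zamir. Undetectable watermarks for language models. arXiv:2306.09194, 2023.

S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 2014. arXiv:1306.1433.

P. Harremoës and F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Transactions on Information Theory*, 2001.

H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, and Y. Bu. Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305, 2026.

B. Huang, H. Zhu, B. Zhu, K. Ramchandran, M. I. Jordan, J. D. Lee, and J. Jiao. Towards optimal statistical watermarking. arXiv:2312.07930, 2023.

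J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, and T. Goldstein. A watermark for large language models. arXiv:2301.10226, 2023.

T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.

Xiang Li, F. Ruan, H. Wang, Q. Long, and W. J. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. arXiv:2404.01245, 2024.

Xiaoyu Li, Z. Gao, X. Feng, J. Jiang, Y. Sui, and J. Hu. Watermark forensics for generative models: An information-theoretic perspective. arXiv:2607.13003, 2026.

Y. Sakai and K. Iwata. Extremal relations between Shannon entropy and $\ell_\alpha$-norm. arXiv:1601.07678, 2016.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.

D. Tsur, C. X. Long, C. Mayrink Verdun, H. Hsu, H. Permuter, and F. P. Calmon. Optimized couplings for watermarking large language models. arXiv:2505.08878, 2025.

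## A NOTATIONS

Logarithms are natural, $H$ is Shannon entropy, and $\wedge,\vee$ denote minimum and maximum. All constants hidden in $O(\cdot)$ and $\asymp$ are absolute. We write $d(t\|p)$ for the binary relative entropy and use the standard bounds
$$\frac{(p-t)^2}{2p}\le d(t\|p)\le\frac{2(p-t)^2}{p}\qquad(0\le t\le p\le\tfrac12). \tag{2}$$

Throughout, $k\ge2$, $0<h\le\frac12\ln k$, $0<\alpha\le0.1$ and $0\le\beta\le0.1$. We put $A=\ln(1/\alpha)$ and $B=\ln(1/\beta)$, which may be infinite. With $p$ from (1), define
$$q=1-p,\qquad g=\ln\frac1q,\qquad L=\ln\frac{k-1}p,\qquad u=L-g,\qquad\theta=L-h.$$
Then $h=qg+pL=g+pu$ and $\theta=qu$. The distribution $v=(q,\frac p{k-1},\dots,\frac p{k-1})$ has entropy $h$.

## B THE TESTING PROBLEM

**Problem B.1** (Huang et al., 2023). Let $\rho$ be a distribution on $\Omega=[k]^n$. A watermark of $\rho$ is a joint law of $X\sim\rho$ and a random set $R\subset\Omega$. It has *level* $\alpha$ if $\mathbb P(x\in R)\le\alpha$ for every $x\in\Omega$. Its Type II error is $\mathbb P(X\notin R)$. A model-agnostic watermark for a class uses the same law of $R$ for every $\rho$ in the class.

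The least Type II error at level $\alpha$ is $\sum_x(\rho(x)-\alpha)_+$ (Huang et al., 2023). Indeed, $\mathbb P(X=x,\ x\in R)\le\rho(x)\wedge\alpha$, and equality is attained with $R\in\{\{X\},\emptyset\}$.

**Definition B.2** (Models). The class $\mathcal M_W$ consists of the distributions
$$\rho(x)=\prod_{t=1}^n\mu_{t,\sigma_t}(x_t),\qquad\sigma_1=1,\qquad\sigma_{t+1}=f_t(\sigma_t,x_t),$$
where each $\mu_{t,\sigma}$ is a distribution on $[k]$ and $f_t:[W]\times[k]\to[W]$. The class $\mathcal M_\infty$ consists of all distributions on $\Omega$. For $x\in\operatorname{supp}\rho$, let
$$S_\rho(x)=\sum_{t=1}^nH(\rho(\cdot\mid x_{<t})),\qquad E_\rho=\{x\in\operatorname{supp}\rho:S_\rho(x)\ge nh\}.$$
Set $\mathcal Q_W=\{\rho\in\mathcal M_W:\rho(E_\rho)=1\}$.

**Definition B.3** (Lengths). Let $n^W_{\rm ump}$ be the least $n$ at which every $\rho\in\mathcal Q_W$ has a level-$\alpha$ watermark with Type II error at most $\beta$. Let $n^W_{\rm minimax}$ be the least $n$ at which this can be done model-agnostically. Without a superscript, these symbols refer to the class $\{\mu^{\otimes n}:H(\mu)\ge h\}\subset\mathcal Q_1$ studied in the SEAL paper.

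All four lengths are at least $n_{\rm ump}$, and $n_{\rm minimax}\le n^1_{\rm minimax}$. We write $D=W\wedge B$ and assume $D<\infty$ in statements about $n^W_{\rm minimax}$. If $D=\infty$, that length is infinite by Lemma D.7.

## C STATISTICAL LIMITS

### C.1 Rates in all parameters

As $t$ runs over $[0,p]$, the ratio $d(t\|p)/(g+tu)$ decreases strictly from 1 to 0. Hence there is a unique pair $\xi\in[0,p)$, $N>0$ such that
$$N(g+\xi u)=A,\qquad N\,d(\xi\|p)=A\wedge B. \tag{3}$$
If $\beta\le\alpha$, then $\xi=0$ and $N=A/g$. Put
$$N_W=N\vee\frac{A+\ln D}{h}.$$
Since $N\ge A/h$, we have $N_1=N$.

**Theorem C.1.** *For every $W\in\{1,2,\dots,\infty\}$,*
$$n_{\rm ump},\ n_{\rm minimax},\ n^W_{\rm ump}=N+O\big(\sqrt{N/p}\big),\qquad n^W_{\rm minimax}=N_W+O\big(\sqrt{N_W/p}\big).$$
*Moreover,*
$$n_{\rm ump}\asymp n_{\rm minimax}\asymp n^W_{\rm ump}\asymp\frac{A+(A\wedge B)\ln(k/h)}h,\qquad n^W_{\rm minimax}\asymp n_{\rm ump}+\frac{\ln D}h.$$

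The relative error is $O((pN)^{-1/2})$, and $pN\asymp(A\wedge B)+A/\ln(k/h)$. It therefore vanishes as $\alpha,\beta\to0$. It also vanishes as $\alpha\to0$ with the other parameters fixed.

**Remark C.2** (Models with low-entropy outputs). The upper-bound proofs apply to every $\rho\in\mathcal M_W$, with no entropy assumption. They give $\mathbb P(X\notin R,\ S_\rho(X)\ge nh)\le\beta$.

### C.2 Exact lengths

**Theorem C.3.** *Let $n_0=\lceil\ln(\alpha+\beta)/\ln(1-p)\rceil$. There is an absolute constant $C$ such that the following statements hold for every $W$.*

1. *If $\theta\ge1+\beta/\alpha$, then $n_{\rm ump}=n^W_{\rm ump}=n_0$.*
2. *If $\theta\ge(1+\beta/\alpha)B/(1-\alpha-\beta)$, then all four lengths equal $n_0$.*
3. *If $\theta\ge C(1+\beta/\alpha+\ln D)$, then all four lengths equal $n_0$.*

Here $\theta\asymp\ln(k/h)$. Take $W=1$ in part 3. Once $k/h$ exceeds an absolute constant, the i.i.d. problem is then solved exactly for all $0\le\beta\le\alpha$.

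### C.3 The threshold for zero Type II error

**Theorem C.4.** *Let $0<\kappa\le1$, and consider level-$\alpha$ model-agnostic watermarks for $\{\rho\in\mathcal M_W:\max_x\rho(x)\le\kappa\}$.*

1. *If $\alpha/\kappa\ge4Wkn\ln(16Wkn/\alpha)$, one of them has zero Type II error on the whole class.*
2. *If $\kappa\ge k^{-n/2}$ and $W\ge1+6k^3\alpha/\kappa$, each of them has worst-case Type II error at least $0.3\exp(-6k^4n\alpha/\kappa)$.*

## D PROOFS

### D.1 Proof of Theorem C.1

The proof uses the lemmas of Appendix D.1.1. We use the elementary estimates of Lemma D.1 without further comment.

*Proof.* **Lower bound for i.i.d. tokens.** Let $n=n_{\rm ump}$ and $\rho=v^{\otimes n}$. The most likely output has probability $q^n$, so $q^n-\alpha\le\beta$. Hence
$$n_{\rm ump}\ge\frac1g\ln\frac1{\alpha+\beta}. \tag{4}$$
In particular $n\ge3$ and $n\ge1/p$. If $B\ge A$, then (4) gives $n\ge(A-\ln2)/g\ge N-1/p$, which suffices.

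Now let $B<A$. We claim that $\sqrt{pn}>\sqrt{pN}-8$, which implies $n\ge N-16\sqrt{N/p}$. Suppose the claim fails.

Let $Y\sim\mathrm{Bin}(n,p)$ count the tokens other than the most likely one, and put $y=N\xi>0$. On the event $Y\le y$,
$$-\ln\rho(X)=ng+Yu\le A-(N-n)g\le A-1.$$
There $\rho(X)-\alpha\ge\rho(X)/2$, so $\beta\ge\frac12\mathbb P(Y\le y)$.

Greenberg and Mohri (2014, Corollary 3) prove that $\mathbb P(\mathrm{Bin}(n,t)\le nt)>1/4$ whenever $t<1-1/n$. If $y\ge np$, this gives $\beta>1/8$, a contradiction. So $y<np$.

For $t\in[n,N]$, let $K(t)=t\,d(y/t\|p)$, so that $K(N)=B$. We have
$$K'(t)=\ln\frac{1-y/t}{q}\ge p-\frac yt.$$
By (2), it follows that $(\sqrt K)'(t)\ge\sqrt{p/(8t)}$. Integrating, and writing $K=K(n)$ from now on, we get
$$\sqrt B-\sqrt K\ge(\sqrt{pN}-\sqrt{pn})/\sqrt2>5.$$

Let $\zeta=y/n$. The likelihood ratio of $\mathrm{Bin}(n,p)$ to $\mathrm{Bin}(n,\zeta)$ at $i$ is $e^{-K-\omega(y-i)}$, where
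$$0<\omega=\ln\frac p\zeta+\ln\frac{1-\zeta}q\le\frac{p-\zeta}{\sqrt{p\zeta}}+\frac{p-\zeta}q\le\frac{2(p-\zeta)}{\sqrt{p\zeta}}.$$
By (2), $\omega\sqrt y\le3\sqrt K$. By the Greenberg–Mohri bound and Chebyshev's inequality, $\mathrm{Bin}(n,\zeta)$ gives mass at least $\frac14-\frac19>\frac18$ to $[y-3\sqrt y,y]$. Therefore
$$\beta\ge\tfrac1{16}e^{-K-9\sqrt K}>e^{-(\sqrt K+5)^2}>e^{-B}=\beta.$$
This contradiction proves the claim.

**Lower bound with memory.** For $W=1$ nothing more is needed. Let $W\ge2$ and $n=n^W_{\rm minimax}$. We may assume $n\le N_W$. Apply Lemma D.7 with $r=nh$ to a law of $R$ that attains this length.

If $1+M>W$, then $M\ge W/2$. Otherwise the model given by the lemma belongs to $\mathcal Q_W$. Then $0.3e^{-knM}\le\beta$, so $knM\ge B/3$. In both cases $M\ge D/(3kn)$, that is,
$$nh\ge A+\ln D-\ln(18k^4n).$$
We have $\ln(18k^4n)=O(L+\ln(pN_W))$ and $h\ge pL$. Thus $n\ge(A+\ln D)/h-O(\sqrt{N_W/p})$. Together with the i.i.d. bound, this gives $n\ge N_W-O(\sqrt{N_W/p})$.

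**Upper bound for a known model.** We show that for $n\ge N+1/p$ and every $\rho$,
$$\sum_{x\in E_\rho}(\rho(x)-\alpha/2)_+\le\beta. \tag{5}$$
If $B\ge A$, Lemma D.2 gives $\rho(x)\le q^n\le\alpha/e$ on $E_\rho$, and the sum vanishes.

If $B<A$, choose $s>0$ with $\xi=pe^{-su}/(q+pe^{-su})$. The function $\Psi$ of Lemma D.3 then satisfies $\Psi(s)=s(g+\xi u)+d(\xi\|p)$. Hence $N\Psi(s)=sA+B$ and $\Psi(s)\ge sp$. By that lemma, the sum in (5) is at most
$$(2/\alpha)^s\sum_{x\in E_\rho}\rho(x)^{1+s}\le e^{s(A+\ln2)-n\Psi(s)}\le e^{-B}.$$
This proves (5), and with it the upper bound on $n^W_{\rm ump}$.

**Model-agnostic upper bound.** Put $\nu=np$, and suppose that $\sqrt\nu\ge\sqrt{pN_W}+C_1$ for a large absolute constant $C_1$. The least such $n$ is $N_W+O(\sqrt{N_W/p})$, and (5) holds for it.

Take $J$ from Lemma D.5 with $\tau=1/2$. Since $A+\ln D\le N_Wh\le kn$,
$$\ln J\le N_Wh+O(\ln(kn))\le N_Wh+O(L\sqrt\nu).$$
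On the other hand, $(n-N_W)h\ge L(\nu-pN_W)\ge C_1L\sqrt\nu$. For large $C_1$ we therefore have $\ln J\le nh-2u\sqrt\nu$, and also $s:=2/(u\sqrt\nu)\le1$.

Let $U\subset E_\rho$ with $1\le|U|\le J$. By (7) and the bound $\Psi(s)\ge sh-ps^2u^2/2$,
$$(1+s)\ln\rho(U)\le s(\ln J-nh)+\nu s^2u^2/2\le-2.$$
So $\rho(U)\le1/2$. By (5), also $\rho(U)\le\beta+\alpha|U|/2$. Concavity gives
$$\tfrac12(z\wedge1)\le1-e^{-3z/4}\qquad(z\ge0). \tag{6}$$
Thus condition (9) holds with $E=E_\rho$, and Lemma D.5 supplies the watermark.

**Orders.** Since $pN\ge1$, the upper bounds are $O(N)$ and $O(N_W)$, respectively. If $pN$ exceeds a suitable constant, the first lower bound is at least $N/2$. Otherwise $n_{\rm ump}\ge1/p=\Omega(N)$ by (4). The same argument applies to $N_W$. Lemma D.1 evaluates the order of $N$. ∎

#### D.1.1 Supporting lemmata

**Lemma D.1.** *The following estimates hold:*

- *$p\le1/2$ and $p\le g\le1.4p$;*
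- *$pL\le h\le p(L+1)$ and $L/2\le\theta\le u\le L$;*
- *$\ln k\le L\le\ln(k/p)\le L+1$ and $L\asymp\ln(k/h)$;*
- *$pN\ge1$ and $N\asymp A/h+(A\wedge B)/p$.*

*Proof.* From $p<1-1/k$ we get $L\ge\ln k\ge2h$. From $0\le qg\le p$ we get $pL\le h\le p(L+1)$. Together these give $p\le1/2$ and $\theta\ge L/2$. Convexity gives $p\le g\le2p\ln2$. Next, $L\le\ln(k/p)\le L+\ln2$, so
$$L-\ln(L+1)\le\ln(k/h)\le L+\ln(2/L).$$
Both sides are of order $L$, because $L\ge\ln2$.

By (3), $N\ge A/h$ and $N\ge(A\wedge B)/g\ge1/p$. If $\xi\ge p/2$, then $N\le2A/h$. Otherwise (2) gives $N\le8(A\wedge B)/p$. ∎

The next two lemmas bound the mass of a set under an arbitrary autoregressive model.

**Lemma D.2.** *Let $U\subset E_\rho$ be nonempty. If $|U|=1$ or $\theta\ge1$, then*
$$\rho(U)\le q^n\left(1+\frac{|U|-1}\theta\right).$$

*Proof.* Let $\mu$ be a distribution on $[k]$, and let $T$ be a set of $b\ge1$ letters. Merging $T$ into one letter lowers the entropy by at most $\ln b$. Bound the entropy of the merged distribution by its cross-entropy against $v$, with the mode of $v$ placed at the merged letter. This gives
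$$H(\mu)\le\ln b+g+u(1-\mu(T))=\ln b+h+\theta(1-\mu(T)/q).$$
Since $ze^{1-z}\le1$, we obtain, when $b=1$ or $\theta\ge1$,
$$\mu(T)e^{(H(\mu)-h)/\theta}\le qb^{1/\theta}\le q\left(1+\frac{b-1}\theta\right). \tag{$*$}$$

We now show by induction on $n$ that, for every nonempty $U\subset\operatorname{supp}\rho$, the stated bound holds for the weighted sum $\sum_{x\in U}\rho(x)e^{(S_\rho(x)-nh)/\theta}$. This implies the lemma. The case $n=0$ is trivial.

Let $\mu$ be the law of the first token. Let $T$ be the set of first letters occurring in $U$, and let $j_a$ count the elements of $U$ that begin with $a$. By the induction hypothesis, the weighted sum is at most
$$q^{n-1}e^{(H(\mu)-h)/\theta}\Big(\mu(T)+\sum_{a\in T}\mu(a)\frac{j_a-1}\theta\Big).$$
Apply $(*)$ to $T$ and to each singleton $\{a\}$. The result is at most
$$q^n\left(1+\frac{|T|-1}\theta+\frac{|U|-|T|}\theta\right),$$
which is the required bound. ∎

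**Lemma D.3.** *For $s>0$, let $\Psi(s)=-\ln\sum_av(a)^{1+s}=sg-\ln(q+pe^{-su})$. Then every $\rho$ satisfies $\sum_{x\in E_\rho}\rho(x)^{1+s}\le e^{-n\Psi(s)}$. Consequently, for nonempty $U\subset E_\rho$,*
$$(1+s)\ln\rho(U)\le s\ln|U|-n\Psi(s). \tag{7}$$
*Moreover, $\Psi(s)\ge sg+p(1-e^{-su})\ge sh-ps^2u^2/2$.*

*Proof.* Write $F(\mu)=-\ln\sum_a\mu(a)^{1+s}$. It suffices to find $\lambda\ge0$ such that
$$F(\mu)\ge\Psi(s)+\lambda(H(\mu)-h)\quad\text{for every distribution }\mu\text{ on }[k]. \tag{8}$$
Indeed, summing out the tokens from last to first then gives
$$\sum_x\rho(x)^{1+s}e^{\lambda(S_\rho(x)-nh)}\le e^{-n\Psi(s)},$$
and the weights are at least 1 on $E_\rho$. Hölder's inequality gives (7). The bounds on $\Psi$ follow from $-\ln(1-z)\ge z$ and $1-e^{-z}\ge z-z^2/2$.

For $z\in[0,\infty]$, let $v_z\propto(e^z,1,\dots,1)$, so that $v=v_u$. Sakai and Iwata (2016) prove that, among distributions on $[k]$ with a given entropy, the $\ell_{1+s}$ norm is largest at the $v_z$ with that entropy. So it suffices to prove (8) for $\mu=v_z$. By continuity we may take $z$ finite.

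Let $\psi(z)=\ln(e^z+k-1)$. Then $H(v_z)=\psi(z)-z\psi'(z)$ and $F(v_z)=(1+s)\psi(z)-\psi((1+s)z)$. Differentiation gives
$$\frac d{dz}H(v_z)=-z\psi''(z)\le0,\qquad\frac d{dz}F(v_z)=\lambda(z)\frac d{dz}H(v_z),$$
where
$$\lambda(z)=(1+s)\int_1^{1+s}\phi_c(z)\,dc,\qquad\phi_c(z)=\frac{\psi''(cz)}{\psi''(z)}.$$

The function $\psi''=\psi'(1-\psi')$ increases up to $z_0=\ln(k-1)$, where $\psi'=1/2$, and decreases afterwards. Fix $c\ge1$.

- For $z\ge z_0$, we have $(\ln\phi_c)'(z)=c(1-2\psi'(cz))-(1-2\psi'(z))\le0$.
- For $z\le z_0$, we have $\phi_c(z)\ge\phi_c(z_0)$. If $cz\le z_0$, this holds because $\phi_c(z)\ge1\ge\phi_c(z_0)$. If $cz>z_0$, it holds because $\psi''(cz)\ge\psi''(cz_0)$ and $\psi''(z)\le\psi''(z_0)$.

Since $p\le1/2$, we have $u\ge z_0$. It follows that $\lambda(z)\ge\lambda(u)$ for $z\le u$, and $\lambda(z)\le\lambda(u)$ for $z\ge u$. Hence $F(v_z)-\lambda(u)H(v_z)$ is smallest at $z=u$. This is (8) with $\lambda=\lambda(u)$. ∎

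**Lemma D.4** (Finite form of Strassen's theorem). *Fix $\rho$, a law of $R$, and $E\subset\Omega$. Suppose that $\rho(U)\le\beta+\mathbb P(R\cap U\ne\emptyset)$ for all $U\subset E$. Then some coupling satisfies $\mathbb P(X\in E,\ X\notin R)\le\beta$.*

*Proof.* Join a source to each $x\in E$ with capacity $\rho(x)$. Join $x$ to each region containing it with infinite capacity. Join each region to a sink with capacity equal to its probability. A finite cut whose source side meets $E$ in $U$ has capacity at least
$$\rho(E\setminus U)+\mathbb P(R\cap U\ne\emptyset)\ge\rho(E)-\beta.$$
Take a maximum flow, and couple the remaining masses arbitrarily. ∎

**Lemma D.5** (The rejection region). *Let $0<\tau\le1/2$, and put*
$$Z=Dkn,\qquad J=\frac{2Z}\alpha\ln\frac{8Z}{\tau\alpha}.$$
*There is a level-$\alpha$ law of $R$ with the following property. Let $\rho\in\mathcal M_W$ and $E\subset\Omega$. Suppose that every $U\subset E$ with $1\le|U|\le J$ satisfies*
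$$\rho(U)\le1-\tau\qquad\text{and}\qquad\rho(U)\le\beta+\big(\alpha\vee(1-e^{-3\alpha|U|/4})\big). \tag{9}$$
*Then some coupling of $\rho$ and $R$ satisfies $\mathbb P(X\in E,\ X\notin R)\le\beta$.*

*Proof.* We verify the hypothesis of Lemma D.4.

**Case 1: $B\le W$.** Include each text in $R$ independently with probability $\alpha$. Sets of size at most $J$ are covered by (9). A larger set is missed with probability at most $e^{-\alpha J}\le\beta$.

**Case 2: $W<B$.** Here $Z=Wkn$. A *program* starts in state 1 and assigns to each triple (position, state, letter) either a next state in $[W]$ or rejection. Let $\mathcal G$ be the family of sets that are accepted by some program and have more than $J$ elements. Then $|\mathcal G|\le(W+1)^Z$.

Include each text in $R_0$ independently with probability $3\alpha/4$. A fixed set with more than $J$ elements is missed with probability at most
$$e^{-3\alpha J/4}\le\left(\frac{\tau\alpha}{8Z}\right)^Z. \tag{10}$$
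By a union bound, $R_0$ misses some member of $\mathcal G$ with probability at most $\alpha/4$. Put $R_1=\Omega$ on that event and $R_1=R_0$ otherwise. Then $\mathbb P(x\in R_1)\le\alpha$ for every $x$. Obtain $R$ from $R_1$ by adding each $x$ independently, with the probability that makes $\mathbb P(x\in R)=\alpha$.

The region $R$ always meets every member of $\mathcal G$. It meets a nonempty set $U$ with probability at least $\alpha\vee(1-e^{-3\alpha|U|/4})$. So (9) covers all sets of size at most $J$.

Now let $U\subset E$ with $|U|>J$. Put $\delta=\tau/(kn)$ and
$$G=\{x:\mu_{t,\sigma_t}(x_t)\ge\delta\text{ for all }t\}.$$
This set is accepted by a program, and $\rho(G)>1-nk\delta=1-\tau$.

- If $G\not\subset U$, then $\rho(U)\le1-\delta^n\le\mathbb P(R\cap U\ne\emptyset)$, by (10).
- If $G\subset U$, then $G\subset E$, and (9) forces $|G|>J$. Hence $G\in\mathcal G$, and $R$ meets $U$ with probability one. ∎

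The last two lemmas construct the hard instance with memory. Call a model *flat* if each next-token distribution is uniform on its support. For a flat model, $S_\rho(x)=-\ln\rho(x)$.

**Lemma D.6.** *Let $V\subset[k]^\ell$ with $|V|>k^\ell/2$, and let $0\le r\le\frac\ell2\ln k$. There is a flat model $\rho$, supported on at most $ke^r$ elements of $V$, with $S_\rho\ge r$ on its support.*

*Proof.* Set $f=0$ on $V$ and $f=-\infty$ on $[k]^\ell\setminus V$. For a shorter word $w$, order its one-letter extensions $w^{(1)},\dots,w^{(k)}$ by decreasing $f$, breaking ties arbitrarily, and set
$$f(w)=\max_{b\in[k]}\{\ln b+f(w^{(b)})\}.$$
Recording the rank at each step is a bijection between words $x\in[k]^\ell$ and rank sequences $(b_t)\in[k]^\ell$. By construction, $f(\emptyset)\ge\sum_t\ln b_t+f(x)$.

Since $b(k+1-b)\ge k$, at least one of the sequences $(b_t)$ and $(k+1-b_t)$ has sum of logarithms at least $\frac\ell2\ln k$. So at least half of all words have this property, and one of them lies in $V$. Hence $f(\emptyset)\ge r$.

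Generate a word as follows. While the accumulated entropy is below $r$, choose uniformly among $w^{(1)},\dots,w^{(b)}$, where $b$ attains the maximum at the current prefix $w$. Afterwards, always choose $w^{(1)}$.

The value of $f$ stays finite, so the output lies in $V$. During the first phase, the sum of $f$ and the accumulated entropy never decreases, so the entropy reaches $r$. It exceeds $r$ by less than $\ln k$. Each output therefore has probability at least $e^{-r}/k$, which bounds the size of the support. ∎

**Lemma D.7.** *Let $0\le r\le\frac n2\ln k$ and $M=6k^3\alpha e^r$. For every level-$\alpha$ law of $R$, there is a flat model $\rho$ with at most $1+M$ states such that $S_\rho\ge r$ on its support and*
$$\mathbb P(R\cap\operatorname{supp}\rho=\emptyset)\ge0.3\,e^{-knM}.$$
*In particular, every coupling of $\rho$ and $R$ has at least this Type II error.*

*Proof.* **Dense prefixes.** For a prefix $w$, let $a_R(w)$ be the fraction of its extensions in $\Omega$ that belong to $R$. Call $w$ *critical* if $a_R(w)\ge1/(2k)$ and no proper prefix of $w$ has this property. Let $\bar R$ be the set of texts that have a critical prefix. Then $R\subset\bar R$. Distinct critical prefixes have disjoint sets of extensions, so $|\bar R|\le2k|R|$.

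Let $m=\lceil r/\ln k\rceil$. The sets $[k]^m\times\{y\}$, for $y\in[k]^{n-m}$, partition $\Omega$. Since $\mathbb E|R|\le\alpha k^n$, one of them, say $T$, satisfies
$$\mathbb E|\bar R\cap T|\le2k\alpha k^m\le2k^2\alpha e^r.$$
Call $R$ *good* if $|R|<k^n/2$ and $|\bar R\cap T|\le4k^2\alpha e^r$. By Markov's inequality, $R$ is good with probability at least $\frac12-2\alpha\ge0.3$.

**Rerouting.** Fix a good $R$. Every critical $w$ has $a_R(w)<1/2$. For the empty prefix this is part of goodness. For any other prefix it holds because $a_R(w)$ is at most $k$ times the value at its parent.

Define a flat model $\rho^R$ that follows the uniform distribution on $T$ until it reaches a critical prefix $w$, say of length $t$. From there it follows the model of Lemma D.6, applied to the continuations of $w$ that avoid $R$, with target entropy
$$r_t=(r-t\ln k)_+\le\tfrac{n-t}2\ln k.$$
The support of $\rho^R$ avoids $R$. Every output accumulates entropy at least $r$, because $m\ln k\ge r$ and $(t\wedge m)\ln k+r_t\ge r$.

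Call the outputs that pass through a critical prefix *rerouted*. A critical prefix of length $t$ that is reached has $k^{(m-t)_+}\ge e^{r_t}$ extensions in $T$. It produces at most $ke^{r_t}$ rerouted outputs. So there are at most $k|\bar R\cap T|\le M$ rerouted outputs in total, and
$$|\operatorname{supp}\rho^R\,\triangle\,T|\le(k+1)|\bar R\cap T|\le M.$$

At each position, give a separate state to each prefix of a rerouted output. After any other reachable prefix, the model follows the uniform distribution on $T$ to the end. That is a product distribution, so all these prefixes can share one state. Thus $1+M$ states suffice.

**Counting.** At most $(k^n+1)^M\le e^{knM}$ sets differ from $T$ in at most $M$ elements. Hence there is a fixed set $T'$ such that, with probability at least $0.3e^{-knM}$, the region $R$ is good and $\operatorname{supp}\rho^R=T'$. Every such region avoids $T'$. Take $\rho$ to be any one of the corresponding models. ∎

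### D.2 Proof of Theorem C.3

*Proof.* By (4), all four lengths are at least $n_0$. For the upper bounds, put $n=n_0$ and $\gamma=\alpha+\beta$, so that $q^n\le\gamma$. Each hypothesis implies $\theta\ge1$. Lemma D.2 therefore gives
$$\rho(U)\le\beta+\alpha+\frac{\gamma(j-1)}\theta\qquad(U\subset E_\rho,\ |U|=j\ge1). \tag{11}$$

**Part 1.** Here (11) gives $\rho(U)-\alpha|U|\le\beta$. Take $U=\{x:\rho(x)>\alpha\}$.

**Part 2.** Include each text in $R$ independently with probability $\alpha$, and put $z=\alpha(j-1)$. Then
$$\mathbb P(R\cap U\ne\emptyset)\ge\alpha+(1-\alpha)(1-e^{-z}).$$
For $z\ge B$, this is at least $1-\beta$. For $z\le B$, concavity shows that it is at least
$$\alpha+(1-\alpha)(1-\beta)\frac zB\ge\alpha+\frac{\gamma(j-1)}\theta.$$
In view of (11), Lemma D.4 applies.

**Part 3.** We verify (9) for $\tau=10^{-3}$ and $E=E_\rho$. Put $\nu=np$, so that $\nu\ge(\ln5)/1.4>1.14$. The hypothesis gives $u\ge C$, $\gamma/\alpha\le u/C$ and $\ln D\le u/C$. Hence
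$$\ln Z\le u/C+u+2+\ln\nu,\qquad A\le1.4\nu+\ln u.$$
For large $C$, it follows that
$$\ln(Jq^n)\le\ln(J\gamma)\le u+u/C+O(\ln(u+\nu))\le u(1+0.01\nu).$$
Apply (7) with $s=0.1/u\le1$. For $j\le J$,
$$(1+s)\ln\rho(U)\le s\ln(Jq^n)-\nu(1-e^{-0.1})\le0.1-0.094\nu\le-0.007.$$
So $\rho(U)\le1-\tau$, which is the first condition in (9).

For $j=1$, the second condition follows from (11). For $2\le j\le J$, put $z=\alpha j$. If $z\ge10$, then $1-e^{-3z/4}\ge1-\tau\ge\rho(U)$. If $z\le10$ and $C\ge300$, then (11) gives
$$\rho(U)-\beta\le\left(\frac z2\wedge0.1\right)+\frac zC\le0.139\,(5z\wedge1)\le1-e^{-3z/4}.$$
The last step uses concavity and $1-e^{-0.15}>0.139$. Lemma D.5 completes the proof. ∎

### D.3 Proof of Theorem C.4

*Proof.* For part 1, apply Lemma D.5 with $\beta=0$, $\tau=1/2$ and $E=\Omega$. The hypothesis says that $\kappa J\le1/2$, and it implies $\kappa\le\alpha/2$. So $\rho(U)\le\frac12(\alpha|U|\wedge1)$ whenever $|U|\le J$. Condition (9) then follows from (6).

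For part 2, apply Lemma D.7 with $r=\ln(1/\kappa)$. The resulting model has at most $W$ states. It is flat, so $\rho(x)=e^{-S_\rho(x)}\le\kappa$ on its support. It therefore belongs to the class, and the lemma gives the stated error. ∎
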